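\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\diam}{diam}

\title{Pointwise versus parametric Levitin-Polyak well-posedness\\ of split multivalued variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that every member of a continuous family of split multivalued variational inequalities on bounded sets is Levitin-Polyak well-posed. In finite dimensions the family is then well-posed with respect to its parameter. We show that in $\ell_2$ this can fail at every value of a real parameter, even for a fixed strictly monotone linear operator and convex Lipschitz functions. The solution of our example is nowhere continuous in the parameter. We then identify a counterpart (D) of Browder's condition $(S)_+$ that governs this phenomenon. If the mappings are bounded and satisfy (D), and the functions are uniformly continuous on bounded sets, then the family is well-posed on a dense $G_\delta$ set of parameters, and every such set occurs. Condition (D) is also necessary among mappings of type (M) that are uniformly Hausdorff continuous on bounded sets and whose values consist of boundedly many convex pieces: if it fails, the other data can be chosen so that the family is well-posed at no parameter.
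\end{abstract}

\noindent{\bf Keywords:} Baire category, Multivalued variational inequalities, Split problems, Well-posedness by perturbations

\noindent{\bf 2020 MSC classification:} 49K40, 49J40, 90C31, 47H05, 54E52

\section{Introduction}\label{Sec:1}

A problem is well-posed when its approximate solutions are close to its exact ones. For minimization problems this idea goes back to Tykhonov \cite{Tyk}. Levitin and Polyak \cite{LP} allowed the approximate solutions to be slightly infeasible, Furi and Vignoli \cite{FV} allowed several solutions, and Zolezzi \cite{Zol} let the problem itself vary with a parameter. For variational inequalities, see Lucchetti and Patrone \cite{LPa} and, in the presence of a parameter, Fang, Huang and Yao \cite{FHY}. The split variational inequality problem of Censor, Gibali and Reich \cite{CGR} joins two inequalities by a linear operator. Levitin-Polyak (LP) well-posedness by perturbations of split problems was studied in \cite{HF,DGR}.

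We work in the setting of Dey and Reich \cite{DR}. Let $C$ and $Q$ be nonempty, closed and convex subsets of real Hilbert spaces $\Hs_1$ and $\Hs_2$, let $A:\Hs_1\to\Hs_2$ be bounded and linear, and let $X\ne\{0\}$ be a real Banach space. Let $\varphi:\Hs_1\times X\to\R$ and $\psi:\Hs_2\times X\to\R$ be continuous. Let $\B_i:\Hs_i\times X\to2^{\Hs_i}$, $i=1,2$, have nonempty weakly compact values and be continuous in the Hausdorff metric. For $p\in X$, one seeks $(x^*,y^*)$ such that, for some $u^*\in\B_1(x^*,p)$ and $v^*\in\B_2(y^*,p)$,
\begin{equation}\label{P}
\begin{cases}
x^*\in C,\ y^*\in Q,\ y^*=Ax^*;\\
\ip{u^*}{x^*-x}+\varphi(x^*,p)-\varphi(x,p)\le0\quad\forall x\in C;\\
\ip{v^*}{y^*-y}+\psi(y^*,p)-\psi(y,p)\le0\quad\forall y\in Q.
\end{cases}\tag{PSMVIP$_p$}
\end{equation}
By a \emph{family} we always mean the problems \eqref{P}, $p\in X$, for data satisfying all these assumptions.

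Dey and Reich develop two parallel theories, one for a single problem \cite[Section 4]{DR} and one for a family \cite[Section 6]{DR}. If $\Hs_1$ and $\Hs_2$ are finite-dimensional and $C$ and $Q$ are bounded, their last two theorems show that a family is LP well-posed as soon as each of its members is. We ask how much of this implication survives in infinite dimensions.

Failure at a single parameter is no surprise. The classical stability theory rests on Mosco convergence \cite{Mos}, which does not follow from pointwise convergence of convex functions. Fort's theorem \cite{Fort} suggests, however, that the exceptional parameters should form a meagre set. We prove that this expectation is false, and we find the property of the mappings on which it depends. Call a parameter \emph{stable} if the family is LP well-posed under perturbations of that parameter (Definition \ref{def:stable}). Our results concern families all of whose members are LP well-posed.

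\begin{enumerate}
\item There is such a family on the unit ball of $\ell_2$, with $X=\R$, a fixed strictly monotone linear operator and convex Lipschitz functions, that has no stable parameter. Every member has a linear error bound, yet the norm of the solution is at least $1/2$ for rational $p$ and less than $1/10$ for irrational $p$ (Theorem \ref{thm:example}).
\item Let $C$ and $Q$ be bounded. Suppose that, for each $p$, the mappings are bounded and satisfy condition (D) of Definition \ref{def:D}, and the functions are uniformly continuous on bounded sets. Then the stable parameters form a dense $G_\delta$ set (Theorem \ref{thm:generic}). No separability, convexity or monotonicity is needed.
\item Let $\B$ be of type (M) and uniformly Hausdorff continuous on bounded sets, with values consisting of boundedly many convex pieces. If $\B$ violates (D), then it is the first mapping of such a family on a ball, with Lipschitz functions, that has no stable parameter (Theorem \ref{thm:char}). This decides the question for every bounded linear operator, in particular.
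\item Every $G_\delta$ subset of $X$ is the set of stable parameters of such a family with monotone and convex data. Every dense $G_\delta$ set is obtained with $\B_1=\B_2=\{0\}$ (Theorem \ref{thm:sets}).
\end{enumerate}

We have not found this question treated in the literature. The generic well-posedness theorems in \cite{IZ,RZ} concern spaces of problems that are rich enough to contain regularizing perturbations, whereas our family is prescribed. The recent papers \cite{HXY,Ude} obtain Lipschitz-type stability of split feasibility problems from regularity conditions at the reference point. Our tools, nested balls and gliding humps, are classical.

Section \ref{Sec:2} contains preliminaries, and Section \ref{Sec:3} introduces stable parameters. The monotone example is constructed in Section \ref{Sec:4}. Sufficiency and necessity of (D) are proved in Section \ref{Sec:5}. In Section \ref{Sec:6} we determine the possible sets of stable parameters, and in Section \ref{Sec:7} we apply the results to special cases.

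\section{Preliminaries}\label{Sec:2}

We write $d(x,E)$ for the distance from a point to a set, with $d(x,\emptyset)=\infty$, and $H$ for the Hausdorff metric. The metric projection onto a closed convex set $E$ is $P_E$. The Kuratowski measure $\mu(E)$ is the infimum of those $r>0$ for which finitely many sets of diameter less than $r$ cover $E$. A mapping is \emph{bounded} if it takes bounded sets to bounded sets. We fix an enumeration $q_1,q_2,\dots$ of $\mathbb{Q}$ without repetitions.

\begin{definition}\label{def:D}
Let $\B:\Hs\to2^{\Hs}$, where $\Hs$ is a real Hilbert space. A sequence $\{(z_n,u_n)\}$ is \emph{critical}, with limit $(z,u)$, if
\[
u_n\in\B(z_n),\quad z_n\wto z,\quad u_n\wto u,\quad \limsup_{n\to\infty}\ip{u_n}{z_n-z}\le0.
\]
The mapping $\B$ is \emph{of type} (M) if $u\in\B(z)$ for every critical sequence. It satisfies \emph{condition} (D) if, for every critical sequence,
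\begin{equation}
\ip{u_n}{z_n-z}\to0\quad\text{and}\quad d(u,\B(z_n))\to0.\tag{D}
\end{equation}
\end{definition}

Type (M) is due to Brezis \cite{Bre}. It includes all mappings with weakly sequentially closed graph, all continuous monotone operators, and the generalized pseudomonotone mappings of Browder and Hess \cite{BH}. For a single-valued mapping, (D) says that $u_n\to u$ in norm along every critical sequence. Browder's condition $(S)_+$ (see \cite{Bro}) asks instead that $z_n\to z$.

The parameter enters our main counterexamples through the following curves.

\begin{lemma}\label{lem:curves}
Let $F_1,F_2,\dots$ be closed subsets of $X$, and let $Y$ be an infinite-dimensional closed subspace of a Hilbert space $\Hs$. There are mappings $a_n:X\to Y$ with mutually orthogonal ranges such that $a_n(p)=0$ for $p\in F_n$ and $\|a_n(p)\|=1$ for $p\notin F_n$, and such that
\[
\Hs\times X\ni(x,p)\mapsto\{\ip{a_n(p)}{x}\}_n\in\ell_2
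\]
is continuous, and nonexpansive in $x$.
\end{lemma}

\begin{proof}
Take orthonormal vectors $e_{n,k}\in Y$, $n\ge1$, $k\ge0$, and put
\[
\gamma_n(k+s)=\cos(\pi s/2)e_{n,k}+\sin(\pi s/2)e_{n,k+1},\qquad 0\le s\le1.
\]
This is a continuous curve of unit vectors that tends weakly to $0$ at infinity. Let $a_n(p)=\gamma_n(1/d(p,F_n))$ off $F_n$ and $a_n=0$ on $F_n$. Then $a_n$ is weakly continuous, and $\ip{a_n(p)}{x}^2\le\sum_k\ip{e_{n,k}}{x}^2$. Bessel's inequality gives nonexpansiveness in $x$, and dominated convergence gives continuity in $p$. Together they give joint continuity.
\end{proof}

\section{Stable parameters of the PSMVIP}\label{Sec:3}

Let $S_p$ be the solution set of \eqref{P}. For $\epsilon>0$, let $T_p(\epsilon)$ consist of the pairs $(z,w)$ for which some $u\in\B_1(z,p)$ and $v\in\B_2(w,p)$ satisfy
\begin{align}
&d(z,C)\le\epsilon,\quad d(w,Q)\le\epsilon,\quad\|w-Az\|\le\epsilon;\notag\\
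&\ip{u}{z-x}+\varphi(z,p)-\varphi(x,p)\le\epsilon\quad\forall x\in C;\label{first}\\
&\ip{v}{w-y}+\psi(w,p)-\psi(y,p)\le\epsilon\quad\forall y\in Q.\notag
\end{align}
The approximate solution sets of \cite{DR} are $S_p(\delta,\epsilon)=\bigcup_{\|q-p\|\le\delta}T_q(\epsilon)$. Given $p_n\to p$, a \emph{generalized approximating sequence} corresponding to $\{p_n\}$ is a sequence $(z_n,w_n)\in T_{p_n}(\epsilon_n)$ with $0<\epsilon_n\to0$.

\begin{definition}
A family is \emph{pointwise LP well-posed in the generalized sense} if, for every $p$, the set $S_p$ is nonempty and each generalized approximating sequence corresponding to the constant sequence $\{p\}$ has a subsequence converging to a point of $S_p$. It is \emph{pointwise LP well-posed} if, in addition, every $S_p$ is a singleton.
\end{definition}

\begin{definition}\label{def:stable}
A parameter $p$ is \emph{stable} if $S_p\ne\emptyset$ and, whenever $p_n\to p$, each generalized approximating sequence corresponding to $\{p_n\}$ has a subsequence converging to a point of $S_p$. We denote the set of stable parameters by $\G$.
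\end{definition}

If $S_p$ is a singleton, then applying either definition to subsequences shows that the whole sequence converges. Thus pointwise well-posedness means that each member is LP well-posed as defined in \cite[Section 3]{DR}. A pointwise LP well-posed family is LP well-posed as defined in \cite[Section 5]{DR} exactly when $\G=X$. The same holds in the generalized sense.

The next lemma is a local form of the Kuratowski criterion in \cite[Section 6]{DR}, valid for any $X$.

\begin{lemma}\label{lem:m}
Suppose that $S_p\ne\emptyset$ for all $p$, and put $m(p)=\inf_{\delta>0}\mu(S_p(\delta,\delta))\in[0,\infty]$. Then $m$ is upper semicontinuous and $\G=\{p:m(p)=0\}$. In particular, $\G$ is a $G_\delta$ set.
\end{lemma}

\begin{proof}
If $\|q-p\|\le\delta$, then $S_q(\delta,\delta)\subset S_p(2\delta,2\delta)$. This gives upper semicontinuity.

If $m(p)>3r>0$, then no $S_p(1/n,1/n)$ is covered by finitely many closed balls of radius $r$. We can therefore choose one point from each of these sets, with mutual distances greater than $r$. Hence $p\notin\G$.

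If $m(p)=0$, then a generalized approximating sequence corresponding to $p_n\to p$ lies eventually in each $S_p(\delta,\delta)$, so it is totally bounded. Pass to a subsequence with $(z_n,w_n)\to(z,w)$. The associated vectors $u_n\in\B_1(z_n,p_n)$ satisfy $d(u_n,\B_1(z,p))\to0$, so a subsequence converges weakly to a point of $\B_1(z,p)$. The same applies to $\B_2$. Passing to the limit in the inequalities gives $(z,w)\in S_p$.
\end{proof}

We call a family \emph{diagonal} if $\Hs_1=\Hs_2$, $A=I$, $Q=C$ and $\B_2=\{0\}$. A diagonal family with $\psi=0$ amounts to a single parametric mixed variational inequality.

\section{A monotone family without stable parameters}\label{Sec:4}

Let $F_1,F_2,\dots$ be pairwise disjoint closed subsets of $X$, and let $a_n:X\to\ell_2$ be given by Lemma \ref{lem:curves}. Put $\theta_n=10^{-n}$, and let $\Theta$ be the diagonal operator on $\ell_2$ with these entries. On $\mathscr{E}=\ell_2\oplus\ell_2\oplus\ell_2$ define
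\begin{equation}\label{BL}
B(\xi,\eta,\zeta)=(\Theta\xi+\eta,\ \Theta\eta-\xi,\ \zeta),\qquad
L_p(\xi,\eta,\zeta)=\{\eta_n+\ip{a_n(p)}{\zeta}\}_n\in\ell_2.
\end{equation}
The quadratic form of $B$ is $\ip{\Theta\xi}{\xi}+\ip{\Theta\eta}{\eta}+\|\zeta\|^2$, so $B$ is strictly monotone. The map $(x,p)\mapsto L_px$ is continuous and $\|L_p\|\le\sqrt2$. Let $\Pi_p$ be the orthogonal projection onto $\ker L_p$. Put $\kappa(p)=\theta_n$ if $p\in F_n$, and $\kappa(p)=1$ if $p$ lies in no $F_n$.

\begin{lemma}\label{lem:linear}
There is an absolute constant $c_0$ such that
\[
\kappa(p)\|y\|\le c_0\big(\|L_py\|+\|\Pi_pBy\|\big)\qquad\forall y\in\mathscr{E},\ p\in X.
\]
\end{lemma}

\begin{proof}
Write $y=(\xi,\eta,\zeta)$, $\sigma=L_py$, $\Pi_pBy=\rho=(\rho',\rho'',\rho''')$ and $a_n=a_n(p)$. Since $L_p$ is onto, the range of $L_p^*$ is $(\ker L_p)^\perp$. Hence $By+L_p^*\lambda=\rho$ for some $\lambda\in\ell_2$. As $L_p^*\lambda=(0,\lambda,\sum_n\lambda_na_n)$, we have
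\begin{equation}\label{system}
\theta_n\xi_n+\eta_n=\rho'_n,\quad
\theta_n\eta_n-\xi_n+\lambda_n=\rho''_n,\quad
\zeta+\sum_k\lambda_ka_k=\rho''',\quad
\eta_n+\ip{a_n}{\zeta}=\sigma_n.
\end{equation}
The last two equations give $\eta_n=\|a_n\|^2\lambda_n+\tau_n$, where $\tau_n=\sigma_n-\ip{a_n}{\rho'''}$ and $\|\tau\|\le\|\sigma\|+\|\rho\|$. Eliminating $\xi_n$ from the first two, we obtain
\[
\big(\theta_n+(1+\theta_n^2)\|a_n\|^2\big)\lambda_n=\rho'_n+\theta_n\rho''_n-(1+\theta_n^2)\tau_n.
\]
The coefficient on the left is at least $\kappa(p)$. Thus $\kappa(p)\|\lambda\|\le4(\|\sigma\|+\|\rho\|)$. By \eqref{system}, the norms of $\zeta$, $\eta$ and $\xi$ are bounded by absolute multiples of $\|\lambda\|+\|\sigma\|+\|\rho\|$. Since $\kappa(p)\le1$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:example}
Let $X=\R$ and let $C$ be the closed unit ball of $\ell_2$. There is a diagonal family in which $\psi=0$, the mapping $\B_1$ is a strictly monotone bounded linear operator independent of $p$, and each $\varphi(\cdot,p)$ is convex and $2$-Lipschitz, with the following properties.
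\begin{enumerate}
\item[(i)] For every $p$ there is a unique solution $(x(p),x(p))$, and $\diam T_p(\epsilon)\le c_p\epsilon$ for some constant $c_p$ and all $\epsilon>0$. In particular, the family is pointwise LP well-posed.
\item[(ii)] $\|x(p)\|\ge1/2$ for rational $p$, and $\|x(p)\|<1/10$ for irrational $p$.
\item[(iii)] $\mu(S_p(\delta,\epsilon))\ge2/5$ for all $p\in\R$ and $\delta,\epsilon>0$. In particular, $\G=\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
Identify $\ell_2$ with $\mathscr{E}$, and take $F_n=\{q_n\}$ in \eqref{BL}. Put
\[
\B_1(x,p)=\{Bx\},\qquad\varphi(x,p)=\|L_px\|-\ip{g}{x},\qquad g=(\{\theta_n/2\}_n,0,0).
\]
Fix $p$, write $a_n=a_n(p)$, and define $x(p)=(\xi,\eta,\zeta)$ by
\[
\lambda_n=\frac{\theta_n/2}{\theta_n+(1+\theta_n^2)\|a_n\|^2},\quad
\eta_n=\|a_n\|^2\lambda_n,\quad \xi_n=\lambda_n+\theta_n\eta_n,\quad \zeta=-\sum_n\lambda_na_n.
\]
These quantities satisfy \eqref{system} with $\rho=g$ and $\sigma=0$. That is,
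\begin{equation}\label{KKT}
Bx(p)-g=-L_p^*\lambda,\qquad L_px(p)=0.
\end{equation}
If $p=q_n$, then $\xi_n=\lambda_n=1/2$, $\eta_n=0$ and $a_n=0$. For every index with $q_n\ne p$ we have $\lambda_n\le\theta_n/2$. The total contribution of the latter indices to $\|x(p)\|^2$ is therefore at most
\[
\sum_n\frac{\theta_n^2}{4}\big((1+\theta_n)^2+2\big)\le\frac{3.21}{4\cdot99}<\frac1{100}.
\]
This proves (ii), and it also gives $\|\lambda\|\le\|\xi\|\le\|x(p)\|<2/3$. By \eqref{KKT},
\[
\ip{Bx(p)}{x(p)-x}+\varphi(x(p),p)-\varphi(x,p)=\ip{\lambda}{L_px}-\|L_px\|\le0\quad\forall x\in C.
\]
Hence $(x(p),x(p))\in S_p$.

Now let $(z,w)\in T_p(\epsilon)$ and put $y=z-x(p)$. If $k\in\ker L_p$ and $\|k\|\le1/3$, then $x(p)+k\in C$. Using this point in \eqref{first}, together with \eqref{KKT} and monotonicity, we get
\[
\epsilon\ge\ip{By-L_p^*\lambda}{y-k}+\|L_py\|\ge-\ip{By}{k}+\tfrac13\|L_py\|.
\]
Taking the supremum over $k$ gives $\|L_py\|+\|\Pi_pBy\|\le3\epsilon$. By Lemma \ref{lem:linear}, $\|z-x(p)\|\le3c_0\epsilon/\kappa(p)$. Since $\|w-z\|\le\epsilon$, this proves (i).

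Finally, the coordinate $\xi_n$ equals $1/2$ at $x(q_n)$ and is less than $1/10$ at $x(q_l)$ for $l\ne n$. The points $x(q_n)$ thus have mutual distances greater than $2/5$. Every $S_p(\delta,\epsilon)$ contains infinitely many of the pairs $(x(q_n),x(q_n))$, which proves (iii).
\end{proof}

\section{Characterization of generic well-posedness for the PSMVIP}\label{Sec:5}

\begin{theorem}\label{thm:generic}
Let $C$ and $Q$ be bounded, and let the family be pointwise LP well-posed in the generalized sense. Suppose that, for every $p\in X$, the triple $(\B_1,\varphi,C)$ satisfies at least one of the following conditions, and that the same is true of $(\B_2,\psi,Q)$:
\begin{enumerate}
\item[(a)] $\B_1(\cdot,p)$ is bounded and satisfies {\rm(D)}, and $\varphi(\cdot,p)$ is uniformly continuous on bounded sets;
\item[(b)] $\sup_{x\in C}|\varphi(x,q)-\varphi(x,p)|\to0$ as $q\to p$.
\end{enumerate}
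Then $\G$ is a dense $G_\delta$ subset of $X$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:m}, $X\setminus\G$ is the union of the closed sets $\{m\ge1/k\}$. Suppose that $\G$ is not dense. Baire's theorem then gives $r>0$ and a closed ball $U_0$ on which $m>3r$. All balls in this proof have positive radius.

We construct points $(z_n,w_n)$ and nested closed balls $U_n$. Let $o$ be the center of $U_{n-1}$, and let $\delta<1/n$ be positive and smaller than its radius. Since $m(o)>3r$, there is a point $(z_n,w_n)\in S_o(\delta,\delta)$ at distance greater than $r$ from all its predecessors. It belongs to $T_{p_n}(1/n)$ for some interior point $p_n$ of $U_{n-1}$. Choose a closed ball $U_n\subset U_{n-1}$ with center $p_n$ and radius less than $1/n$ such that
\[
H\big(\B_1(z_n,q),\B_1(z_n,p_n)\big)<1/n,\qquad|\varphi(z_n,q)-\varphi(z_n,p_n)|<1/n\qquad\forall q\in U_n,
\]
and such that the same inequalities hold for $\B_2$ and $\psi$ at $w_n$.

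Let $p$ be the common point of these balls, so that $p_n\to p$. We shall show that a subsequence of $\{(z_n,w_n)\}$ is a generalized approximating sequence corresponding to the \emph{constant} sequence $\{p\}$. Its terms are more than $r$ apart, so this contradicts pointwise well-posedness.

Put $f=\varphi(\cdot,p)$ and $\epsilon_n=(3+\diam C)/n$. Since $p\in U_n$, there is $u_n\in\B_1(z_n,p)$ with
\begin{equation}\label{frozen}
\ip{u_n}{z_n-x}+f(z_n)-\varphi(x,p_n)\le\epsilon_n\quad\forall x\in C.
\end{equation}
We claim that, along a subsequence, there are $u_n'\in\B_1(z_n,p)$ such that
\begin{equation}\label{goal}
\limsup_{n\to\infty}\ \sup_{x\in C}\big[\ip{u_n'}{z_n-x}+f(z_n)-f(x)\big]\le0.
\end{equation}
Under (b), this follows from \eqref{frozen} with $u_n'=u_n$.

Under (a), the sequences $\{z_n\}$, $\{u_n\}$ and $\{f(z_n)\}$ are bounded. Pass to a subsequence with $z_n\wto z$, $u_n\wto u$, $f(z_n)\to\alpha$ and $\ip{u_n}{z_n}\to\beta$. Letting $n\to\infty$ in \eqref{frozen} with $x$ fixed gives
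\begin{equation}\label{limit}
\beta-\ip{u}{x}+\alpha-f(x)\le0\quad\forall x\in C.
\end{equation}
Since $\|P_Cz_n-z_n\|\to0$, we have $P_Cz_n\wto z$ and, by uniform continuity, $f(P_Cz_n)\to\alpha$. Substituting $x=P_Cz_n$ in \eqref{limit} and taking the limit yields $\beta\le\ip{u}{z}$. Thus $\{(z_n,u_n)\}$ is critical for $\B_1(\cdot,p)$. By (D), $\beta=\ip{u}{z}$ and there are $u_n'\in\B_1(z_n,p)$ with $u_n'\to u$ in norm. As $C$ is bounded, the bracket in \eqref{goal} converges to the left-hand side of \eqref{limit} uniformly on $C$. This proves the claim.

Starting from this subsequence, we apply the same argument to the second inequality. The three feasibility conditions do not involve the parameter, so the resulting subsequence is the required one.
\end{proof}

We now show that, in a large class of mappings, (D) cannot be replaced by any weaker condition.

\begin{theorem}\label{thm:char}
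Let $\Hs$ be a real Hilbert space and $X\ne\{0\}$ a Banach space. Let $\B:\Hs\to2^{\Hs}$ have nonempty weakly compact values, be of type {\rm(M)}, and be uniformly $H$-continuous on bounded sets. Suppose that, for some $N$, each value of $\B$ is a union of at most $N$ convex sets. Consider all pointwise LP well-posed diagonal families on $\Hs$ in which $\B_1(x,p)=\B(x)$, the set $C$ is bounded, and each $\varphi(\cdot,p)$ and $\psi(\cdot,p)$ is Lipschitz. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $\B$ satisfies {\rm(D)};
\item[(ii)] $\G$ is a dense $G_\delta$ set for every such family;
\item[(iii)] $\G\ne\emptyset$ for every such family.
\end{enumerate}
If {\rm(D)} fails, then $\G=\emptyset$ for such a family in which $C$ is a ball, each $\varphi(\cdot,p)$ is convex, and $\psi$ does not depend on $p$.
\end{theorem}

\begin{proof}
The mapping $\B$ has bounded values and is uniformly $H$-continuous on balls, so it is bounded. Hence (i) implies (ii) by Theorem \ref{thm:generic}, and (ii) clearly implies (iii). Assume that a critical sequence $\{(z_n,u_n)\}$ with limit $(z,u)$ violates (D). We construct a family with $\G=\emptyset$.

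\emph{Step 1: normalization.} Since $\B$ is of type (M), $u\in\B(z)$. Data $C,\varphi,\psi$ for the mapping $\B(z+\cdot)-u$ give an equivalent diagonal family for $\B$, with data $z+C$, $\varphi(\cdot-z,p)-\ip{u}{\cdot}$ and $\psi(\cdot-z)$. We may therefore assume that $z=u=0$ and $0\in\B(0)$. After passing to a subsequence, $\ip{u_n}{z_n}\to-t$ and one of the following cases occurs:
\[
\text{(I)}\quad t>0;\qquad\qquad\text{(II)}\quad t=0\ \text{ and }\ d(0,\B(z_n))\ge c>0\ \text{ for all }n.
\]
In both cases $\liminf\|z_n\|>0$. In case (II) this follows from $0\in\B(0)$ and $H$-continuity. Thus $\{z_n\}$ has no norm convergent subsequence, and $\Hs$ is infinite-dimensional.

In case (II), write $\B(z_n)=K_n^1\cup\dots\cup K_n^N$ with nonempty convex sets $K_n^i$. Let $h_n^i$ be the unit vector in the direction of the point of least norm in the closure of $K_n^i$. Then
\begin{equation}\label{sep}
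\ip{b}{h_n^i}\ge c\qquad\forall b\in K_n^i.
\end{equation}
In case (I), put $h_n^i=0$. We may assume that $h_n^i\wto h^i$ for each $i$.

\emph{Step 2: a gliding hump.} Let $E_0=\operatorname{span}\{h^1,\dots,h^N\}$. We choose a further subsequence and finite-dimensional subspaces $E_n$ inductively. At stage $n$, let $V$ be the span of all subspaces and reserved vectors chosen so far. Select a later term of the sequence for which the $N+2$ vectors $z_n$, $u_n$, $h_n^i-h^i$ have projections onto $V$ of norm less than $1/n$. This is possible because these sequences are weakly null. Let $E_n$ be spanned by their projections onto $V^\perp$, and reserve a unit vector orthogonal to $V+E_n$.

The reserved vectors span an infinite-dimensional closed subspace $Y$, and $Y,E_0,E_1,\dots$ are mutually orthogonal. The vectors
\[
\hat z_n=P_{E_n}z_n,\qquad v_n=-P_{E_n}u_n,\qquad\hat h_n^i=h^i+P_{E_n}(h_n^i-h^i)
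\]
satisfy $\hat z_n-z_n\to0$, $v_n+u_n\to0$, $\hat h_n^i-h_n^i\to0$ and $\ip{v_n}{\hat z_n}\to t$.

\emph{Step 3: the family.} Take a nonzero $\chi\in X^*$, put $F_n=\chi^{-1}(q_n)$, and let $a_n:X\to Y$ be given by Lemma \ref{lem:curves}. Let $\Lambda>0$ bound the norms of the elements of $\B(x)$ for $\|x\|\le1+\sup_n\|z_n\|$. Put $R=4\Lambda$ in case (I) and $R=4\Lambda^2/c$ in case (II). Define
\begin{align}
\varphi(x,p)&=\max\Big\{0,\ \sup_n\ip{v_n+Ra_n(p)}{x}-\frac t2\Big\},\notag\\
\psi(y)&=\min\Big\{\|y\|,\ \inf_n\Big(\|y-z_n\|+\frac1n\Big)\Big\}.\label{psi}
\end{align}
The function $\psi$ is $1$-Lipschitz. The function $\varphi$ is convex and $(\Lambda+R)$-Lipschitz in $x$, and it is jointly continuous by Lemma \ref{lem:curves}. Orthogonality gives $\varphi(\hat z_n,p)=\max\{0,\ip{v_n}{\hat z_n}-t/2\}$. Hence
\begin{equation}\label{value}
\varphi(z_n,p)\to t/2\quad\text{uniformly in }p.
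\end{equation}
For $p\notin F_n$ we introduce the test points
\[
s_n(p)=\hat z_n-\frac tRa_n(p)\ \text{ in case (I)},\qquad
s_n^i(p)=\hat z_n-\hat h_n^i-\frac{2\Lambda}{R}a_n(p)\ \text{ in case (II)}.
\]
They are orthogonal to $v_l+Ra_l(p)$ for $l\ne n$. Their inner product with $v_n+Ra_n(p)$ tends to $0<t/2$ in case (I), and is at most $-\Lambda+o(1)$ in case (II). Thus $\varphi(\cdot,p)$ vanishes at these points for large $n$. Let $C$ be a closed ball about $0$ that contains all the $z_n$ and all the test points.

\emph{Step 4: each member is LP well-posed.} Fix $p$. Both functions are nonnegative and vanish at $0$, and $0\in\B(0)$. Hence $(0,0)\in S_p$. Let $(x_j,y_j)\in T_p(\epsilon_j)$ with $\epsilon_j\to0$, and let $b_j\in\B(x_j)$ be the vectors in \eqref{first}. The second inequality gives $\psi(y_j)\to0$, and hence $\psi(x_j)\to0$.

Suppose that $x_j\not\to0$. By \eqref{psi}, along a subsequence we have $\|x_j-z_{n_j}\|\to0$ with $n_j\to\infty$. For large $j$, we have $\|b_j\|\le\Lambda$, and $p\notin F_{n_j}$ because the sets $F_n$ are disjoint. Also $\varphi(x_j,p)\to t/2$ by \eqref{value}. In case (I), the test point $s_{n_j}(p)$ gives
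\[
\epsilon_j\ge\frac tR\ip{b_j}{a_{n_j}(p)}+\frac t2+o(1)\ge\frac t4+o(1).
\]
In case (II), uniform $H$-continuity provides indices $i_j$ with $d(b_j,K_{n_j}^{i_j})\to0$. By \eqref{sep}, the test point $s_{n_j}^{i_j}(p)$ gives
\[
\epsilon_j\ge\ip{b_j}{h_{n_j}^{i_j}}-\frac{2\Lambda^2}{R}+o(1)\ge\frac c2+o(1).
\]
Both conclusions are impossible, so $(x_j,y_j)\to(0,0)$. Applied to constant sequences, this also shows that $S_p=\{(0,0)\}$.

\emph{Step 5: no parameter is stable.} If $q\in F_n$, then $a_n(q)=0$, so $\varphi(x,q)\ge\ip{v_n}{x}-t/2$. Therefore
\[
\ip{u_n}{z_n-x}+\varphi(z_n,q)-\varphi(x,q)\le\ip{u_n}{z_n}-\ip{u_n+v_n}{x}+\varphi(z_n,q)+\frac t2.
\]
By \eqref{value}, the right-hand side tends to $0$ uniformly in $x\in C$ and $q\in F_n$. Moreover, $\psi(z_n)\le1/n$. Thus there are $\epsilon_n\to0$ such that $(z_n,z_n)\in T_q(\epsilon_n)$ for all $q\in F_n$. Every $p\in X$ is a limit of points $p_k\in F_{n_k}$ with $n_1<n_2<\cdots$. The corresponding generalized approximating sequence $\{(z_{n_k},z_{n_k})\}$ has no convergent subsequence. Hence $\G=\emptyset$.
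\end{proof}

The next two examples show that neither the boundedness of $C$ nor the uniform continuity in (a) can be omitted from Theorem \ref{thm:generic}. In both of them, $X=\R$.

\begin{example}
Let $C=\Hs_1=\Hs_2=\ell_2$, $Q=\{0\}$, $\varphi=\psi=0$, $\B_2=\{0\}$ and $Ax=\{x_n/n\}_n$. Let $\B_1(\cdot,p)$ be the diagonal operator with entries $\min\{1,|p-q_n|\}$. Condition (b) holds for both inequalities. Since $C$ is the whole space, \eqref{first} forces $z$ into the kernel of $\B_1(\cdot,p)$. This kernel is $\R e_n$ if $p=q_n$, where $e_n$ is the $n$th basis vector, and it is $\{0\}$ if $p$ is irrational. On $T_p(\epsilon)$ we also have $\|w\|\le\epsilon$ and $\|Az\|\le2\epsilon$. Hence the family is pointwise LP well-posed. However, $(e_n,0)\in T_{q_n}(1/n)$, so $\G=\emptyset$.
\end{example}

\begin{example}
In $\ell_2$, take an orthonormal sequence $\{e_n\}$ whose orthogonal complement $Y$ is infinite-dimensional. Apply Lemma \ref{lem:curves} with $F_n=\{q_n\}$, and put $z_n=(1+1/n)e_n$. Consider the diagonal family on the unit ball $C$ with $\B_1(x,p)=\{x\}$, with $\psi$ given by \eqref{psi}, and with
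\[
\varphi(x,p)=\max\Big\{0,\sup_n\ip{a_n(p)-e_n}{x}\Big\}-\sum_n\max\{0,1-2n\|x-z_n\|\}.
\]
The identity satisfies (D). The terms of the sum have disjoint, locally finite supports outside $C$. Hence $\varphi$ is continuous, $\varphi\ge-1$ and $(0,0)\in S_p$.

For $p\ne q_n$, the function $\varphi(\cdot,p)$ vanishes at $-(e_n+a_n(p))/\sqrt2\in C$. If $\|x_j-z_{n_j}\|\to0$ with $n_j\to\infty$, this test point makes the left-hand side of \eqref{first} at least $1/\sqrt2+o(1)$. As in Step 4, the family is pointwise LP well-posed. On the other hand, $\varphi(z_n,q_n)=-1$ and $\varphi(x,q_n)\ge-\ip{e_n}{x}$ on $C$. Thus $(z_n,z_n)\in T_{q_n}(4/n)$, and $\G=\emptyset$.
\end{example}

\section{Characterization of the sets of stable parameters}\label{Sec:6}

We show that the conclusions about $\G$ in Lemma \ref{lem:m} and Theorem \ref{thm:generic} are best possible. For instance, when $X=\R$, the set $\G$ in Theorem \ref{thm:generic} may have Lebesgue measure zero.

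\begin{theorem}\label{thm:sets}
Let $G$ be a $G_\delta$ subset of a Banach space $X\ne\{0\}$. There is a pointwise LP well-posed diagonal family on $\ell_2$ with $\G=G$ in which $C$ is bounded, $\psi=0$, each $\varphi(\cdot,p)$ is a continuous seminorm, and $\B_1$ is a strictly monotone bounded linear operator independent of $p$. If $G$ is dense, the same is possible with $\B_1=\{0\}$ instead.
\end{theorem}

\begin{proof}
Write $X\setminus G=\bigcup_{j\ge1}\Phi_j$ with closed sets $\Phi_j$. Both constructions take place in an $\ell_2$-sum of separable Hilbert spaces, with elements $x=(x^1,x^2,\dots)$, and use
\[
C=\{x:\|x^j\|\le2^{-j}\ \forall j\},\qquad\varphi(x,p)=\Big(\sum_j\|L_p^jx^j\|^2\Big)^{1/2}.
\]
The operators $L_p^j$ will be uniformly bounded and strongly continuous in $p$, so $\varphi$ is continuous by dominated convergence. Clearly $(0,0)\in S_p$. We shall find positive functions $\kappa_j$ on $X$, each bounded away from zero near every point outside $\Phi_j$, and constants $c_j$ such that
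\begin{equation}\label{block}
\kappa_j(q)\|z^j\|\le c_j\epsilon\qquad\forall(z,w)\in T_q(\epsilon).
\end{equation}
On $T_q(\epsilon)$ we also have $(\sum_{j>J}\|z^j\|^2)^{1/2}\le2^{-J}+\epsilon$ for every $J$. Thus \eqref{block} implies that the family is pointwise LP well-posed and that $G\subset\G$. It will remain to show that no point of $\Phi_j$ is stable.

\emph{The general case.} For each $j$, choose inductively a maximal $1/n$-separated subset $F_{j,n}$ of
\[
\{q:d(q,\Phi_j)<1/n\}\setminus(F_{j,1}\cup\dots\cup F_{j,n-1}).
\]
Separated sets are closed and nowhere dense in $X$. Hence every point of $\Phi_j$ lies within $2/n$ of $F_{j,n}$. Every point outside $\Phi_j$ has a neighborhood that meets $F_{j,n}$ for only finitely many $n$.

Let each summand be $\mathscr{E}$, let $\B_1$ act as $B$ on each of them, and let $L_p^j$, $\Pi_p^j$ and $\kappa_j$ be the objects of Section \ref{Sec:4} for the sets $\{F_{j,n}\}_n$. In \eqref{first}, use the points $x$ whose only nonzero component $x^j$ belongs to $\ker L_q^j$ and has norm at most $2^{-j}$. By monotonicity,
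\[
\|L_q^jz^j\|+2^{-j}\|\Pi_q^jBz^j\|\le\epsilon.
\]
Lemma \ref{lem:linear} now gives \eqref{block}.

Let $p\in\Phi_j$, and choose $p_n\in F_{j,n}$ with $p_n\to p$. Let $z_n$ have $j$th component $(2^{-j}e_n,0,0)$, where $e_n$ is the $n$th basis vector of $\ell_2$, and all other components zero. Then $\varphi(z_n,p_n)=0$. If $x\in C$ and $x^j=(\xi,\eta,\zeta)$, then $\varphi(x,p_n)\ge|\eta_n|$, while
\[
\ip{Bz_n^j}{z_n^j-x^j}=2^{-j}\theta_n(2^{-j}-\xi_n)+2^{-j}\eta_n\le\theta_n+|\eta_n|.
\]
Hence $(z_n,z_n)\in T_{p_n}(\theta_n)$. This sequence has no convergent subsequence, so $p\notin\G$.

\emph{The dense case.} Now each $\Phi_j$ is nowhere dense. Let each summand be $\ell_2$, let $\B_1=\{0\}$, and let $L_q^j$ be diagonal with entries
\[
\min\big\{1,\ 1/n+|n\,d(q,\Phi_j)-1|\big\},\qquad n\ge1.
\]
Let $\kappa_j(q)$ be the infimum of these entries. It equals $1$ on $\Phi_j$ and is at least $\min\{1,d(q,\Phi_j)/2\}$ elsewhere. The choice $x=0$ in \eqref{first} gives \eqref{block}.

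Let $p\in\Phi_j$. Every ball about $p$ is connected and meets the complement of $\Phi_j$. For all large $n$, it therefore contains a point $q$ with $d(q,\Phi_j)=1/n$. If $z$ has $j$th component $2^{-j}e_n$ and all other components zero, then $(z,z)\in T_q(1/n)$. Hence $p\notin\G$.
\end{proof}

\section{Important special cases}\label{Sec:7}

Throughout this section, $C$ and $Q$ are bounded and all families are pointwise LP well-posed, possibly in the generalized sense.

\begin{enumerate}
\item{\bf Split variational inequality problem.} If $\varphi=\psi=0$, then condition (b) holds. Thus $\G$ is a dense $G_\delta$ set, with no further assumption on $\B_1$ and $\B_2$.

\item{\bf Split minimization problem.} If $\B_1=\B_2=\{0\}$, then \eqref{frozen} gives $\limsup f(z_n)\le\inf_Cf$, which is \eqref{goal}. Thus $\G$ is a dense $G_\delta$ set, even without uniform continuity. On bounded sets, the failure in Theorem \ref{thm:example} therefore requires both a mapping and a function.

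\item{\bf Split mixed variational inequality problem.} A continuous single-valued mapping $F$ satisfies (D) if it is compact or of class $(S)_+$, and in particular if it is strongly monotone. It also satisfies (D) if $\ip{Fx-Fy}{x-y}\ge c\|Fx-Fy\|^2$ for some $c>0$ and all $x,y$. In each case $\{Fz_n\}$ converges in norm along every critical sequence.

Theorem \ref{thm:char} applies to every bounded linear operator $F$, and (D) then reads
\[
x_n\wto0,\quad\limsup_{n\to\infty}\ip{Fx_n}{x_n}\le0\quad\Longrightarrow\quad Fx_n\to0.
\]
Consequently, a skew-adjoint operator has the equivalent properties of Theorem \ref{thm:char} if and only if it is compact. By the spectral theorem, a self-adjoint operator has them if and only if its negative part is compact.

\item{\bf Multivalued mappings.} A finite union of mappings satisfying (D) again satisfies (D), as one sees by passing to subsequences. Hence the mappings $x\mapsto\{x-p,0\}$, used on the real line in the examples of \cite{DR}, satisfy (D) in every Hilbert space.

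In contrast, an $H$-continuous mapping $\B$ violates (D) if one value $\B(z)$ is weakly compact but not compact. Indeed, take $b_n\in\B(z)$ with $b_n\wto b$ and $\|b_n-b\|\to\rho>0$, and put $z_n=z-\delta(b_n-b)$. For small $\delta>0$ there are $u_n\in\B(z_n)$ with $\|u_n-b_n\|\le\rho/2$. Then $\limsup\ip{u_n}{z_n-z}\le-\delta\rho^2/2$, so a subsequence is critical and violates (D). For example, the mapping $x\mapsto\{u:\|u-x\|\le r\}$ on $\ell_2$ satisfies the hypotheses of Theorem \ref{thm:char} for every $r\ge0$. It has the three equivalent properties for $r=0$ and loses them for every $r>0$.
\end{enumerate}

\end{document}
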